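# Identification of Systemic Risk from Expected Migration Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many horizons of expected rating migration matrices are needed to recover systemic risk in the stochastic factor ordered probit model. With an AR(1) factor the answer is three. Two horizons never suffice: the composite likelihoods at lags 1 and 2 are exactly flat along a curve on which the asset correlations and the required capital vary. Three horizons identify almost every parameter value globally, for any scale with at least five ratings. More generally, for a stationary Gaussian factor and any number of horizons, we find the exact identified set at almost every parameter value. The proof uses functional transcendence to exclude distant solutions. The resulting composite likelihood estimator needs only one-dimensional integrals, and is consistent and asymptotically normal.

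## 1 Introduction

The capital required for a credit portfolio depends on the probabilities of default and on the asset correlations, which measure the share of risk that cannot be diversified. Stress tests also depend on the persistence of this systemic risk. The stochastic factor ordered probit model describes these quantities jointly [see Gagliardini and Gouriéroux (2005a), Feng, Gouriéroux and Jasiak (2008)], but its likelihood is an integral over the whole factor path.

Djogbenou, Gouriéroux, Jasiak and Bandehali (2021), hereafter DGJB, avoid that integral with three composite likelihoods, CL(1), CL(2) and CL(1,2). These use the data only through time-averaged migration matrices at horizons 1 and 2. An averaged matrix does not record which firms moved together, or which ratings they visited on the way. Can such matrices reveal systemic risk at all, and how many horizons does it take?

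We answer this question for all horizons at once. Let $b$ be the vector of standardized factor loadings and $\rho_h$ the factor autocorrelations. For almost every parameter value, the matrices at horizons $1,\dots,H$ determine the one-period probit parameters and the products

$$\rho_1bb^\top,\ \dots,\ \rho_{H-1}bb^\top,$$

and nothing else. This has three consequences.

First, CL(2) and CL(1,2) identify neither the asset correlations nor the autoregressive coefficient. Proposition 2 of DGJB, which asserts identification under CL(2), therefore does not hold. Second, a third horizon restores global identification for an AR(1) factor, without raising the dimension of the integrals. Third, if the factor dynamics are unrestricted, no number of horizons suffices, but the asset correlations have sharp and explicit bounds.

The negative statements follow from a short invariance argument. The converse is harder. Each entry of a matrix is a signed sum of multivariate normal distribution functions over all unobserved paths, so it need not be monotone in the correlations. A rank calculation would exclude only nearby solutions. We show that a second solution existing on a set of positive measure would have to be an algebraic function of the first, and then that no such function exists.

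Section 2 presents the model and related work. Section 3 gives the identification results and Section 4 the estimator. Section 5 illustrates the effect on capital, and Section 6 concludes. Appendices A–D contain the proofs. "Almost every" refers to Lebesgue measure.

## 2 The Model and Its Expected Migration Matrices

### 2.1 The State-Space Representation

There are $K\ge5$ ratings and thresholds $-\infty=c_1<c_2<\dots<c_K<c_{K+1}=\infty$. Firm $i$ has rating $y_{i,t}=k$ when $c_k\le y^*_{i,t}<c_{k+1}$, where

$$y^*_{i,t}=\delta_j+\beta_jf_t+\sigma_j\varepsilon_{i,t}\quad\text{if }y_{i,t-1}=j\le J,\qquad\sigma_j>0.\tag{2.1}$$

Either $J=K$, or $J=K-1$ and the transitions out of state $K$ follow a known probability vector. The second case covers absorbing default and the replacement of defaulted firms.

**Assumption A.1.** The $\varepsilon_{i,t}$ are i.i.d. $N(0,1)$ and independent of $(f_t)$.

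**Assumption A.2.** The factor is a stationary Gaussian process with mean 0, variance 1 and autocorrelations $\rho_h$.

The AR(1) factor of DGJB has $\rho_h=\rho^h$ with $|\rho|<1$. Define

$$\gamma_j=\sqrt{\sigma_j^2+\beta_j^2},\qquad a_{jk}=\frac{c_k-\delta_j}{\gamma_j},\qquad b_j=\frac{\beta_j}{\gamma_j}\in(-1,1).$$

The asset correlation in rating $j$ is $b_j^2$. We fix the origin and unit of the score by $c_2=0$ and $\gamma_1=1$. This choice does not affect $a$, $b$ or the $\rho_h$. Let $\alpha$ collect the free elements of $(c,\delta,\gamma)$.

For $H$ horizons the parameter is $\theta=(\alpha,b,\rho_1,\dots,\rho_{H-1})$. It ranges over the set $\Theta_H$ on which $\Gamma_H=(\rho_{|t-t'|})_{t,t'\le H}$ is positive semidefinite.

### 2.2 Expected Migration Matrices

Given $f_t=f$, the migration matrix $P(f)$ has entries

$$p_{jk}(f)=\Phi\Big(\frac{a_{j,k+1}-b_jf}{\sqrt{1-b_j^2}}\Big)-\Phi\Big(\frac{a_{jk}-b_jf}{\sqrt{1-b_j^2}}\Big),\qquad j\le J.\tag{2.2}$$

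The expected matrix at horizon $h$ is

$$P^{(h)}=\big(p^{(h)}_{jk}\big)=E[P(f_1)\cdots P(f_h)].$$

DGJB call it a quasi-transition matrix. It is the limit of the observed $h$-period cohort matrices averaged with equal weights over dates.

**Lemma 1.** *Under A.1–A.2, $P^{(h)}$ depends on $\theta$ only through $\alpha$ and the matrices $M_g=\rho_gbb^\top$, $1\le g<h$. Moreover, $P^{(1)}$ determines $\alpha$.*

**Proof.** Appendix A.1.

**Lemma 2.** *Let the factor be AR(1), and let $\bar P(f)$ be $P(f)$ with $b$ replaced by $\rho b$. Then*

$$P^{(2)}=\int P(f)\bar P(f)\phi(f)\,df,\qquad P^{(3)}=\int\bar P(f)P(f)\bar P(f)\phi(f)\,df.$$

**Proof.** Appendix A.2.

The identification of $\alpha$ and the formula for $P^{(2)}$ are due to DGJB.

### 2.3 Identification in the Literature

**Date-by-date data.** Gagliardini and Gouriéroux (2005a, 2014) identify and estimate the model from the sequence of realized matrices. Gagliardini and Gouriéroux (2005b) show that a single cross-section cannot consistently estimate migration correlations. Mori (2026) shows that factor persistence generates apparent default correlation under temporal aggregation. These analyses use co-movements between firms, which expected matrices discard. Our negative results concern the averaged data, not the full likelihood.

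**Three-wave panels.** It is classical that three waves separate an AR(1) signal from white noise [Heise (1969), Wiley and Wiley (1970)]. The smallest eigenvalue of a Toeplitz matrix is also known to bound its noise component [Pisarenko (1973)]. We use both ideas. They start from known latent autocovariances, whereas our problem is to recover those autocovariances when the intermediate ratings, which select the thresholds and loadings, have been summed out.

**Generic identification.** Rank conditions give local identification [Rothenberg (1971)]. Allman, Matias and Rhodes (2009) obtain global identification outside null sets for models with finitely many latent states, using three-way tables. Here the latent state is continuous and only two-way tables are available.

**Functional transcendence.** Our tools come from Ax (1971) and Rosenlicht (1976). Appendix C.1 borrows the connection-form method of Blázquez-Sanz, Casale, Freitag and Nagloo (2021), and a common-quotient argument of the kind used by Kolchin (1968). The main theorem of Blázquez-Sanz et al. concerns a class of Galois groups that excludes tori, so we prove the triangular case we need directly. Jaoui and Kirby (2025) give related transcendence results for the error function.

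## 3 Identification

### 3.1 An Invariance

For $\lambda\ne0$, put

$$\theta^\lambda=(\alpha,\ \lambda b,\ \rho_1/\lambda^2,\dots,\rho_{H-1}/\lambda^2).$$

Let $\mu_H$ be the smallest eigenvalue of $\Gamma_H$.

**Proposition 1.** *For every $\theta\in\Theta_H$, the value $\theta^\lambda$ lies in $\Theta_H$ if and only if*

$$1-\mu_H\le\lambda^2<1/\max_jb_j^2.\tag{3.1}$$

*It then gives the same $P^{(1)},\dots,P^{(H)}$ as $\theta$.*

**Proof.** Appendix A.3.

The reason is that a single firm cannot distinguish a serially independent common shock from its own noise. For $\lambda>1$, one may take the factor $f_t/\lambda+(1-\lambda^{-2})^{1/2}e_t$, with $(e_t)$ an independent standard Gaussian white noise. With loadings $\lambda b$, it reproduces the expected matrices at all horizons simultaneously.

### 3.2 The Identified Set

Our main result is that there is no other ambiguity.

**Proposition 2.** *Let $K\ge5$ and $H\ge2$. For almost every $\theta\in\Theta_H$, every $\tilde\theta\in\Theta_H$ with the same matrices $P^{(1)},\dots,P^{(H)}$ satisfies*

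$$\tilde\alpha=\alpha,\qquad\tilde M_h=M_h\quad(h=1,\dots,H-1).\tag{3.2}$$

*Hence the identified set is exactly $\{\theta^\lambda:\lambda\text{ satisfies (3.1)}\}$.*

**Proof.** Appendix B treats $H=2$, and Appendix C treats $H\ge3$.

Only the true value must avoid a null set. The competing value is unrestricted. In particular, the ratios $b_j/b_l$ and $\rho_h/\rho_1$ are identified, and the sharp bounds on the asset correlation are

$$(1-\mu_H)\,b_j^2\ \le\ \tilde b_j^2\ <\ b_j^2/\max_lb_l^2.$$

Further horizons can raise the lower bound but never reduce the upper one.

Some exceptional set is unavoidable. With an i.i.d. factor, $P^{(h)}=(P^{(1)})^h$ whatever the value of $b$.

### 3.3 Autoregressive Factors

We now restrict both the true and the competing factor to be stationary autoregressions. "Almost every" refers to this smaller parameter space. The vectors $b$ and $-b$ describe the same model and are not distinguished.

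**Proposition 3.** *Let $K\ge5$.*

*(i) With an AR(1) factor, $P^{(1)}$ and $P^{(2)}$ are constant on the curve*

$$(\alpha,\ \lambda b,\ \rho/\lambda^2),\qquad|\rho|<\lambda^2<1/\max_jb_j^2.\tag{3.3}$$

*For almost every $(\alpha,b,\rho)$, this curve is the whole identified set.*

*(ii) With an AR(1) factor, $P^{(1)},P^{(2)},P^{(3)}$ identify almost every $(\alpha,b,\rho)$ globally.*

*(iii) With an AR($p$) factor, the first $p+1$ horizons leave a continuum of solutions whenever $b\ne0$. The first $p+2$ horizons leave at most $p$ solutions, for almost every parameter value.*

**Proof.** Appendix D.1.

By (i), CL(2) and CL(1,2) are constant along (3.3) in every sample, so the data cannot select a point on that curve. The argument in Appendix B.2 of DGJB takes the coefficients inside the integral for $P^{(2)}$ to be identified. Only the value of the integral is identified, and the coefficients vary along (3.3) while the integral does not. Their identification of $\alpha$ under CL(1) is unaffected.

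## 4 The Composite Likelihood up to Lag 3

Let the factor be AR(1), and write $\theta=(\alpha,b,\rho)$ with $b_1>0$. Let $\hat p^{(h)}_{jk,t}$ be the fraction of the cohort rated $j$ at date $t$ that is rated $k$ at date $t+h$. For fixed positive weights $\kappa_h$ and $\pi_j$, the CL(1,2,3) estimator $\hat\theta$ maximizes

$$L_T(\theta)=\frac1T\sum_{t=1}^T\sum_{h=1}^3\sum_{j\le J}\sum_k\kappa_h\pi_j\,\hat p^{(h)}_{jk,t}\log p^{(h)}_{jk}(\theta).$$

By Lemma 2, this criterion involves only one-dimensional integrals.

**Assumption A.3.** The maximization is over a compact subset of the parameter space, with the true value $\theta_0$ in its interior.

**Assumption A.4.** The date-$t$ cohorts are measurable with respect to a filtration $\mathcal G_t$ that contains the factor path and the shocks up to $t$, and is independent of later idiosyncratic shocks. Each cohort contains at least $n$ firms, new firms being added if necessary, and $n\to\infty$ as $T\to\infty$.

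The relative growth of $n$ and $T$ is unrestricted.

**Proposition 4.** *Under A.1–A.4, for almost every $\theta_0$, the estimator is consistent and*

$$\sqrt T(\hat\theta-\theta_0)\xrightarrow{d}N\Big(0,\ \mathcal J^{-1}\sum_{g\in\mathbb Z}\operatorname{Cov}(m_0,m_g)\,\mathcal J^{-1}\Big).$$

*Here, with $d_{hjk}=\partial\log p^{(h)}_{jk}(\theta_0)/\partial\theta$,*

$$\mathcal J=\sum_{h,j,k}\kappa_h\pi_j\,p^{(h)}_{jk}(\theta_0)\,d_{hjk}d_{hjk}^\top,\qquad m_t=\sum_{h,j,k}\kappa_h\pi_j\,[P(f_{t+1})\cdots P(f_{t+h})]_{jk}\,d_{hjk},$$

*and $\mathcal J$ is positive definite.*

**Proof.** Appendix D.2.

## 5 Numerical Illustration

In Design 2 of DGJB with $\rho=0.4$, the largest asset correlation is $1/2$. By (3.3), the first two matrices are reproduced exactly by every autoregressive coefficient in $(0.2,1)$.

To see the effect on capital, take a rating with a one-period default probability of 1%. In a large portfolio, the 99.9% quantile of its default rate is

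$$\Phi\Big(\frac{\Phi^{-1}(0.01)+|b_j|\,\Phi^{-1}(0.999)}{\sqrt{1-b_j^2}}\Big).$$

Table 1 compares three AR(1) models with the same $\alpha$ and equal loadings across ratings.

**Table 1: Three Models with Identical $P^{(1)}$ and $P^{(2)}$**

| $b_j^2$ | $\rho$ | $\rho b_j^2$ | $\rho^2b_j^2$ | 99.9% default rate |
|---|---|---|---|---|
| 0.10 | 0.8 | 0.08 | 0.064 | 8% |
| 0.20 | 0.4 | 0.08 | 0.032 | 15% |
| 0.40 | 0.2 | 0.08 | 0.016 | 32% |

The three models have the same CL(1), CL(2) and CL(1,2) values on any data set, yet their tail default rates differ by a factor of four. The fourth column first enters the expected matrices at horizon 3.

## 6 Conclusion

Expected migration matrices generically reveal the products $\rho_hbb^\top$ exactly. Separating asset correlation from persistence requires a restriction on the factor dynamics and, for an AR(1) factor, three horizons. Since adding white noise to the factor undoes this identification, date-by-date data remain preferable when they are available.

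We have not described the exceptional null set explicitly, treated $K\le4$, or determined whether $P^{(2)}$ alone identifies $(\alpha,M_1)$. The finite-sample precision of CL(1,2,3) also remains to be studied.

## Appendix A: The Expected Matrices

### A.1. Proof of Lemma 1

Put $Z_t^j=b_jf_t+(1-b_j^2)^{1/2}\varepsilon_t$. Conditioning on the factor gives

$$p^{(h)}_{jk}=\sum_{j=i_0,\,i_1,\dots,\,i_h=k}\Pr\big[a_{i_{t-1},i_t}\le Z_t^{i_{t-1}}<a_{i_{t-1},i_t+1},\ t=1,\dots,h\big].\tag{a.1}$$

If $i_{t-1}>J$, the condition at date $t$ is replaced by a known multiplier. The $Z_t^j$ are jointly normal with unit variances, and $\operatorname{Cov}(Z_t^j,Z_{t+g}^l)=(M_g)_{jl}$ for $g\ge1$. This proves the first claim. Along any path their correlation matrix is positive definite, because $|b_j|<1$.

Next, $a_{jk}=\Phi^{-1}(\sum_{m<k}p^{(1)}_{jm})$. Then $c_k=a_{1k}-a_{12}$, $\gamma_j=c_3/(a_{j3}-a_{j2})$ and $\delta_j=-\gamma_ja_{j2}$. ∎

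### A.2. Proof of Lemma 2

Given $f_2=f$, the variables $f_1$ and $f_3$ are independent $N(\rho f,1-\rho^2)$. Hence $Z_1^j$ and $Z_3^j$ are $N(\rho b_jf,1-\rho^2b_j^2)$, and both $P(f_1)$ and $P(f_3)$ have conditional mean $\bar P(f)$. Take expectations of $P(f_2)P(f_3)$ and $P(f_1)P(f_2)P(f_3)$. ∎

### A.3. Proof of Proposition 1

The Toeplitz matrix of $\theta^\lambda$ is $I+(\Gamma_H-I)/\lambda^2$. It is positive semidefinite exactly when $\lambda^2\ge1-\mu_H$. The other inequality says that $|\lambda b_j|<1$ for all $j$. The $M_h$ are unchanged, so Lemma 1 applies. ∎

## Appendix B: Proof of Proposition 2 for Two Horizons

For any $H$, (3.2) and $M_1\ne0$ imply $\tilde\theta=\theta^\lambda$ for some $\lambda$. It therefore suffices to show that the set $\mathcal E_H$ of values $\theta$ at which (3.2) can fail is null. This set is the projection of a σ-compact set, so it is measurable and Fubini's theorem applies.

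Below, trdeg denotes transcendence degree over $\mathbb C$, and $u\sim v$ means that $u-v$ is constant. Real-analytic functions are regarded as holomorphic germs.

### B.1. Three Tools

**Lemma B.1.** *Let $\Psi,\tilde\Psi$ be real-analytic, and let $W$ be an open subset of the product of their domains. Suppose that the set of $x$ with $\Psi(x)=\tilde\Psi(\tilde x)$ for some $(x,\tilde x)\in W$ is not null. Then $\Psi=\tilde\Psi\circ\tau$ on some ball, for an analytic map $\tau$ with graph in $W$.*

*Proof.* The solution set is real-analytic, hence a countable union of analytic submanifolds. By Sard's theorem, the projection of one of them on $x$ is a submersion at some point. Take a local section. ∎

We use Theorem 3 of Ax (1971): if holomorphic germs $v_1,\dots,v_m$ of $s\in\mathbb C^d$ are $\mathbb Q$-linearly independent modulo constants, then

$$\operatorname{trdeg}\mathbb C(v,e^v)\ge m+\operatorname{rank}(\partial v/\partial s).$$

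**Lemma B.2.** *(i) Under the same hypothesis, $\operatorname{trdeg}\mathbb C(s,v,e^v)\ge m+d$.*

*(ii) If germs $v_i$ are algebraic over $\mathbb C(s)$ and pairwise distinct modulo constants, the $e^{v_i}$ are linearly independent over the algebraic functions.*

*Proof.* For all but countably many $c\in\mathbb C$, appending $cs_1,\dots,cs_d$ to $v$ preserves independence. Ax's bound becomes $m+2d$, and removing the $d$ new exponentials gives (i).

For (ii), apply (i) to a basis of the group generated by the $v_i$ modulo constants. The exponentials of this basis are algebraically independent over $\mathbb C(s)$. Up to constant factors, the $e^{v_i}$ are distinct Laurent monomials in them. ∎

The bivariate normal density is $\phi_2(\xi,\zeta;r)=e^{Q(\xi,\zeta;r)}/(2\pi\sqrt{1-r^2})$, where

$$Q(\xi,\zeta;r)=-\frac{\xi^2+\zeta^2}4-\frac18\Big[(\xi-\zeta)^2w+\frac{(\xi+\zeta)^2}w\Big],\qquad w=\frac{1+r}{1-r}.\tag{b.1}$$

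Put $\Delta(\xi,\zeta)=(\xi^2-\zeta^2)^2$. As a rational function of $r$, $Q$ has degree 2 if $\Delta\ne0$, and its two critical values then differ by $\sqrt\Delta/2$. Otherwise its degree is at most 1. Thus $\Delta$ is unchanged when a constant is added to $Q$ or a Möbius change is made in $r$.

Call two pairs $(\xi_i,\zeta_i)$ *separated* if the vectors $((\xi_i-\zeta_i)^2,(\xi_i+\zeta_i)^2)$, $i=1,2$, are linearly independent. When $\xi_1=\xi_2=\xi$, their determinant is

$$4\xi(\zeta_2-\zeta_1)(\xi^2-\zeta_1\zeta_2).\tag{b.2}$$

**Lemma B.3.** *Let $r,\tilde r$ be nonconstant germs, let the pairs $(\xi_i,\zeta_i)$ be separated, and suppose that $Q(\xi_i,\zeta_i;r)\sim Q(\tilde\xi_i,\tilde\zeta_i;\tilde r)$ for $i=1,2$. Then $\Delta(\xi_i,\zeta_i)=\Delta(\tilde\xi_i,\tilde\zeta_i)$. If $(\tilde\xi_i,\tilde\zeta_i)=(\xi_i,\zeta_i)$ for both $i$, then $\tilde r=r$.*

*Proof.* Solving the two relations shows that $w$ and $1/w$ are linear combinations of $1,\tilde w,1/\tilde w$. Their product is 1, so $w=c\tilde w^{\pm1}$. This gives the first claim.

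If the pairs coincide, $w=c/\tilde w$ would give $c(\xi_i-\zeta_i)^2=(\xi_i+\zeta_i)^2$ for both $i$, contrary to separation. So $w=c\tilde w$, and comparing coefficients gives $c=1$. ∎

### B.2. A Second Solution Is Algebraic

By Lemma 1, $\tilde\alpha=\alpha$. Fix $\alpha$ such that all $a_{jk}\ne0$ and, for each $j\le J$:

- **(B1)** the numbers $(a_{j2}+a_{1k})^2$, $2\le k\le K$, are $\mathbb Q$-linearly independent;
- **(B2)** the pairs $(a_{j2},a_{13})$ and $(a_{j2},a_{14})$ are separated;
- **(B3)** if $J=K$, then $\Delta(a_{j2},a_{13})\ne\Delta(a_{jK},a_{K3})$.

These conditions exclude the zeros of countably many nonzero rational functions of $\alpha$, hence a null set. To see that the functions are nonzero, use the coefficients of $c_k^2$ for (B1), formula (b.2) for (B2), and the dependence on $c_K$ for (B3).

Write $r_{jl}=(M_1)_{jl}=\pm s_js_l$ with $s=\sqrt{|\rho_1|}\,b$, and similarly $\tilde r_{jl}=\pm\tilde s_j\tilde s_l$. Fix the two signs. By Lemma B.1, it suffices to prove the following. *If $\tilde s$ is an analytic function of $s$, on a ball where all $s_j\ne0$, and gives the same $P^{(2)}$, then $\tilde r=r$.*

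Let $\Phi_2$ be the bivariate normal distribution function. By (a.1), for $2\le k\le K$,

$$\sum_{m<k}p^{(2)}_{jm}=\text{const}+\sum_{l\le J}\big[\Phi_2(a_{j,l+1},a_{lk};r_{jl})-\Phi_2(a_{jl},a_{lk};r_{jl})\big].$$

For $j=1$, apply $D=D_1=\frac12(s_1\partial_1-\sum_{l\ge2}s_l\partial_l)$. For $j\ge2$, apply $D=D_2=s_1\partial_1$. In both cases $Dr_{j1}=r_{j1}$ and $Dr_{jl}=0$ for $l\ge2$. Since $\partial_r\Phi_2=\phi_2$ [Plackett (1954)], we obtain

$$r_{j1}\,\phi_2(a_{j2},a_{1k};r_{j1})=\sum_{l\le J}(D\tilde r_{jl})\big[\phi_2(a_{j,l+1},a_{lk};\tilde r_{jl})-\phi_2(a_{jl},a_{lk};\tilde r_{jl})\big].\tag{b.3}$$

Terms with an infinite argument vanish.

Let $\operatorname{trdeg}\mathbb C(s,\tilde s)=J+q$. Choose $q$ coordinates of $\tilde s$ forming a transcendence basis over $\mathbb C(s)$. Differentiating minimal polynomials expresses the $D_i$-derivatives of the other coordinates through those of this basis. Hence $F=\mathbb C(s,\tilde s,D_1\tilde s,D_2\tilde s)$ satisfies

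$$\operatorname{trdeg}F\le J+3q.$$

The functions $r_{11},\dots,r_{J1}$ form a transcendence basis of $\mathbb C(s)$, and $\operatorname{trdeg}\mathbb C(\tilde s)\le J$. So some $q$ of them, indexed by $j\in I$, are algebraically independent over $\mathbb C(\tilde s)$.

Among all exponents on the right of (b.3), choose a maximal family $\tilde u_1,\dots,\tilde u_N$ that is $\mathbb Q$-independent modulo constants. Append the $q(K-1)$ exponents

$$u_{jk}=Q(a_{j2},a_{1k};r_{j1}),\qquad j\in I,\quad 2\le k\le K.$$

The enlarged family is still independent. Indeed, a rational relation would place $\sum_{j\in I}\sum_kn_{jk}u_{jk}$ in $\mathbb C(\tilde s)$. Each inner sum would then be constant, and (b.1) and (B1) force $n_{jk}=0$.

By (b.3), all these exponents and their exponentials are algebraic over $F(e^{\tilde u_1},\dots,e^{\tilde u_N})$. Lemma B.2(i) gives

$$N+q(K-1)+J\le J+3q+N.$$

As $K\ge5$, this forces $q=0$. Thus $\tilde s$ and its derivatives are algebraic.

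### B.3. An Algebraic Solution Is Trivial

Apply Lemma B.2(ii) to (b.3) with $k=3$. The exponent on the left must equal, modulo constants, an exponent on the right. So each $r_{j1}$ is algebraic over $\mathbb C(\tilde r_{jl})$ for some $l=l(j)$. It follows that the coordinates of $\tilde s$ are algebraically independent. So are $\tilde r_{j1},\dots,\tilde r_{jJ}$, for each $j$.

For any $k$, an exponent in (b.3) with index $l'\ne l(j)$ is a nonconstant rational function of $\tilde r_{jl'}$. It cannot match the exponent on the left or one with index $l(j)$. By Lemma B.2(ii), (b.3) therefore holds with the sum reduced to the single index $l=l(j)$.

If $1<l<K$, the right side contains two exponentials with nonzero coefficients. Their exponents are distinct modulo constants by (b.1), since $a_{jl}\ne a_{j,l+1}$ and $a_{lk}\ne0$. This contradicts Lemma B.2(ii).

If $l=K$, Lemma B.3 with $k=3,4$ contradicts (B3).

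Hence $l=1$, and Lemma B.3 gives $\tilde r_{j1}=r_{j1}$ for all $j$. Finally, $\tilde r_{jl}=\tilde r_{j1}\tilde r_{l1}/\tilde r_{11}=r_{jl}$. ∎

## Appendix C: Proof of Proposition 2 for Longer Horizons

Derivatives of $P^{(H)}$ now contain normal distribution functions as well as exponentials, so Ax's theorem alone is not enough.

### C.1. Triangular Differential Systems

**Lemma C.1.** *Let $A(x)$ be a matrix of rational functions indexed by a finite partially ordered set, with $A_{UV}=0$ unless $U\le V$. Suppose that $A_{UU}=u_U'+g_U'/g_U$, with $u_U$ rational and $g_U$ algebraic, and that $u_U\not\sim u_V$ whenever $U<V$.*

*Let $\tau$ be a nonconstant holomorphic germ at $x_0$, with $A,u_U,g_U$ holomorphic at $x_0$ and $\tau(x_0)$. Let $\psi$ and $\tilde\psi$ solve $\psi'=A\psi$ near these two points. Suppose that, for constant row vectors $\ell_1,\ell_2$,*

$$G_i:=\ell_i\psi=\ell_i\tilde\psi\circ\tau,\qquad i=1,2,$$

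*and that $G_1,G_2$ are algebraically independent over $\mathbb C$. Then $\tau$ is algebraic.*

*Proof.* Let $\mathcal M$ be the field of meromorphic germs at $x_0$. We work with its Kähler differentials $\mathrm dg$ over $\mathbb C$ and use three standard facts [Ax (1971), Rosenlicht (1976)].

1. Germs are algebraically independent exactly when their differentials are $\mathcal M$-linearly independent. For algebraic $g$, $\mathrm dg=g'\mathrm dx$.
2. The rule $\mathcal D(g\,\mathrm dh)=g'\mathrm dh+g\,\mathrm d(h')$ defines a $\mathbb C$-linear operator. Forms in $\ker\mathcal D$ that are $\mathbb C$-independent are $\mathcal M$-independent. (Apply $\mathcal D$ to a shortest relation with one coefficient equal to 1.)
3. If $\sum c_i\,\mathrm dg_i/g_i+\mathrm dv=0$ with $\mathbb Q$-independent constants $c_i$, then all $g_i$ are constant [Rosenlicht (1976), Proposition 4].

Put $\omega(v)=\mathrm d(e^v)/e^v-\mathrm dv$. This map is $\mathbb Q$-linear and vanishes on constants. If the $v_i$ are $\mathbb Q$-independent modulo constants, the $\omega(v_i)$ are $\mathbb C$-independent. To see this, write the coefficients of a relation as integer combinations of $\mathbb Q$-independent numbers and use fact 3.

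Assume that $\tau$ is transcendental.

*(a) Two spaces of forms.* Let $Y'=AY$ with $Y(x_0)=I$. Let $\tilde Y$ be the fundamental matrix normalized at $\tau(x_0)$, composed with $\tau$. Set

$$\Omega=Y^{-1}(\mathrm dY-AY\,\mathrm dx),\qquad\tilde\Omega=\tilde Y^{-1}(\mathrm d\tilde Y-A(\tau)\tilde Y\,\mathrm d\tau).$$

The $(U,V)$ entries of both matrices vanish unless $U\le V$. Their diagonal entries are $\omega(u_U)$ and $\omega(u_U\circ\tau)$.

The matrix $\Xi=\mathrm dY-AY\mathrm dx$ satisfies $\mathcal D\Xi=A\Xi$ and $\mathrm d\Xi=A\,\mathrm dx\wedge\Xi$. Hence

$$\mathcal D\Omega=0,\qquad\mathrm d\Omega=-\Omega\wedge\Omega.\tag{c.1}$$

The same identities hold for $\tilde\Omega$, by the chain rule. Let $\mathcal W$ and $\tilde{\mathcal W}$ be the $\mathbb C$-spans of the entries of $\Omega$ and $\tilde\Omega$.

Write $\Omega=\sum X_i\vartheta_i$ in a basis $(\vartheta_i)$ of $\mathcal W$. The constant matrices $X_i$ are linearly independent. By fact 2, the forms $\vartheta_i\wedge\vartheta_j$, $i<j$, are independent. So (c.1) shows that $\mathfrak h=\operatorname{span}(X_i)$ is a Lie algebra, which is solvable because it is triangular. Its dual is $\mathcal W$, and $\mathrm d$ maps $\mathcal W$ into $\Lambda^2\mathcal W$ by

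$$\mathrm d\vartheta(X,X')=-\vartheta([X,X']).$$

*(b) A closed form in $\mathcal W$ is a combination of diagonal entries.* For $U<V$, we have $\Omega_{UU}-\Omega_{VV}=\omega(u_U-u_V)\ne0$. So some $X\in\mathfrak h$ has $X_{UU}\ne X_{VV}$ for all $U<V$.

Let $\mathfrak n$ be the space of matrices supported on the pairs $U<V$. On $\mathfrak n$, the map $[X,\cdot]$ is triangular with the nonzero eigenvalues $X_{UU}-X_{VV}$. It is therefore bijective on $\mathfrak h\cap\mathfrak n$, and so $\mathfrak h\cap\mathfrak n\subset[\mathfrak h,\mathfrak h]$. A closed form vanishes on $[\mathfrak h,\mathfrak h]$, and thus depends only on the diagonal. The same argument applies to $\tilde{\mathcal W}$.

*(c) The space $\mathcal C=\mathcal W\cap\tilde{\mathcal W}$ is zero.* By fact 2,

$$\mathrm d\mathcal C\subset\Lambda^2\mathcal W\cap\Lambda^2\tilde{\mathcal W}=\Lambda^2\mathcal C.$$

So $\mathcal C$ is the dual of a quotient Lie algebra of $\mathfrak h$. If $\mathcal C\ne0$, solvability provides a nonzero closed form in $\mathcal C$. By (b), this form is a combination of the $\omega(u_U)$, and also of the $\omega(u_U\circ\tau)$.

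Take a $\mathbb Q$-basis of the span of the $u_U$ modulo constants. Since $x$ and $\tau$ are algebraically independent, this basis and its composition with $\tau$ are jointly independent modulo constants. Their images under $\omega$ are then $\mathbb C$-independent, a contradiction.

*(d) Conclusion.* Writing $\psi=Yc$ with $c$ constant gives $\mathrm dG_i-G_i'\mathrm dx=\ell_iY\Omega c\in\mathcal M\mathcal W$. Likewise, $\mathrm dG_i-(G_i'/\tau')\mathrm d\tau\in\mathcal M\tilde{\mathcal W}$. Hence

$$G_2'\,\mathrm dG_1-G_1'\,\mathrm dG_2\in\mathcal M\mathcal W\cap\mathcal M\tilde{\mathcal W}.$$

This intersection is zero by (c) and fact 2. That contradicts the algebraic independence of $G_1$ and $G_2$. ∎

### C.2. The Entries as Functions of the Last Autocorrelation

Let $H\ge3$. Fix $\theta^-=(\alpha,b,\rho_1,\dots,\rho_{H-2})$ in the interior of $\Theta_{H-1}$, with $\rho_1\ne0$ and all $b_j\ne0$. Put $x=\rho_{H-1}$. We use only the three functions

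$$G_{jk}(x)=\sum_{m<k}p^{(H)}_{jm},\qquad(j,k)\in\{(1,3),(1,4),(2,3)\}.$$

A *labelled set* is a set $S\subset\{1,\dots,H\}$ containing 1 and $H$, with a label $(j_t,m_t)$ at each $t\in S$, where $j_t\le J$ and $2\le m_t\le K$. Subsets inherit labels. Let $z_t=a_{j_tm_t}$, and let $R_S(x)$ be the correlation matrix of $(Z_t^{j_t})_{t\in S}$. Only its corner entry $b_{j_1}b_{j_H}x$ depends on $x$.

Let $\Phi_S$ and $\phi_S$ be the corresponding normal distribution function and density at $z_S$. The exponent of $\phi_S$ is

$$u_S(x)=-\tfrac12z_S^\top R_S(x)^{-1}z_S,$$

and we set $u_\emptyset=0$. Let $\mathcal I$ be the open interval on which all $R_S(x)$ are positive definite.

Let $\mathcal S_{jk}$ be the family of labelled sets with $j_1=j$ and $m_H=k$. Its *distinguished* member $S^*$ contains all dates and has labels

$$(j,2),(1,2),\dots,(1,2),(1,k).$$

It corresponds to the path $j\to1\to\dots\to1$, followed by a rating below $k$ in index. Expanding the rectangles in (a.1) gives, with constant coefficients $n_S$,

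$$G_{jk}=\Phi_{S^*}+\sum_{S\in\mathcal S_{jk},\,S\ne S^*}n_S\Phi_S+\text{const}.\tag{c.2}$$

**The differential system.** For a given $S$, put $\psi_\emptyset=\Phi_S$, and $\psi_U=\big(\prod_{t\in U}\partial_{z_t}\big)\Phi_S$ for $\{1,H\}\subset U\subset S$. Plackett's identity gives

$$\psi_U'=b_{j_1}b_{j_H}\,\partial_{z_1}\partial_{z_H}\psi_U.$$

For nonempty $U$, $\psi_U$ is $\phi_U$ times a conditional distribution function. Hence, for $t\in U$,

$$\partial_{z_t}\psi_U=-(R_U^{-1}z_U)_t\,\psi_U-\sum_{v\in S\setminus U}(R_{vU}R_U^{-1})_t\,\psi_{U\cup\{v\}}.$$

Thus $\psi'=A\psi$, where $A$ is rational and triangular for inclusion. Its diagonal entries are $0$ for $U=\emptyset$ and $\phi_U'/\phi_U$ otherwise. Its poles are among the zeros of the $\det R_U$. We take the direct sum of these systems over $S$ and add one component for the constant 1.

### C.3. Generic Conditions

Let $\xi_S$ and $\zeta_S$ be the standardized residuals of $z_1$ and $z_H$ given the interior coordinates of $S$. They do not depend on $x$. The partial correlation $\varrho_S(x)$ of the two end coordinates is affine and nonconstant, and

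$$u_S\sim Q(\xi_S,\zeta_S;\varrho_S(x)).$$

Put $\Delta_S=\Delta(\xi_S,\zeta_S)$. Define $x^*=x^*_j$ by $\varrho_{S^*}(x^*)=-1$. The matrix $R_{S^*}(x^*)$ is positive semidefinite with a one-dimensional kernel. This kernel is spanned by the coefficient vector $\nu$ of the sum of the two standardized residuals, and $\nu^\top z_{S^*}=\xi_{S^*}+\zeta_{S^*}$.

**Lemma C.2.** *For almost every $\theta^-$, the following hold in the three families $\mathcal S_{jk}$.*

- ***(C1)** $u_U\not\sim u_V$ whenever $U\subsetneq V$, including $U=\emptyset$.*
- ***(C2)** $\Delta_{S^*}\ne0$, and $\Delta_S\ne\Delta_{S^*}$ for every other $S$ in the same family.*
- ***(C3)** All coordinates of $\nu$ are nonzero.*
- ***(C4)** The pairs $(\xi_{S^*},\zeta_{S^*})$ of $\mathcal S_{13}$ and $\mathcal S_{14}$ are separated.*
- ***(C5)** $\det R_S(x_1^*)\ne0$ for all $S\in\mathcal S_{23}$.*

*Proof.* Each condition follows from the nonvanishing of finitely many ratios of analytic functions on the connected interior of $\Theta_{H-1}$. It suffices to show that none is identically zero.

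We expand around $\boldsymbol\rho=(\rho_1,\dots,\rho_{H-2})=0$. For $1<t<H$, put $\chi_t=b_{j_t}z_t$ if $t\in S$, and $\chi_t=0$ otherwise. Up to $O(|\boldsymbol\rho|^2)$,

$$\xi_S=z_1-b_{j_1}\sum_t\rho_{t-1}\chi_t,\qquad\zeta_S=z_H-b_{j_H}\sum_t\rho_{H-t}\chi_t,\qquad u_S'(0)=b_{j_1}b_{j_H}\xi_S\zeta_S.$$

(C1) The leading term of $u_V'(0)$ is $b_{j_1}b_{j_H}z_1z_H$, which settles $U=\emptyset$. Otherwise the linear part of $u_V'(0)-u_U'(0)$ is

$$-b_{j_1}b_{j_H}\sum_{t\in V\setminus U}b_{j_t}z_t\,(\rho_{t-1}b_{j_1}z_H+\rho_{H-t}b_{j_H}z_1).$$

It is nonzero when all $z_t$, $b_l$ and $\rho_h$ are positive.

(C2) At $\boldsymbol\rho=0$, $\Delta_{S^*}=(a_{j2}^2-a_{1k}^2)^2$, which is not identically zero. Suppose that $\xi_S^2-\zeta_S^2=\pm(\xi_{S^*}^2-\zeta_{S^*}^2)$ identically. The functions $a_{lm}^2$ of $\alpha$ are linearly independent, and $k\ne2$. Setting $\boldsymbol\rho=0$ therefore shows that the sign is $+$ and that $S$ has the end labels of $S^*$.

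Put $d_t=\chi_t-b_1a_{12}$. Comparing coefficients of $\rho_{t-1}$ gives

$$b_ja_{j2}\,d_t=b_1a_{1k}\,d_{H+1-t},\qquad1<t<H.$$

Applying this twice gives $(b_j^2a_{j2}^2-b_1^2a_{1k}^2)d_t=0$, so $d_t$ is identically zero. Every interior date thus belongs to $S$ and has label $(1,2)$, that is, $S=S^*$.

(C3) We have $\nu_1,\nu_H>0$, and $\nu_t=-b_1(b_j\rho_{t-1}+b_1\rho_{H-t})+O(|\boldsymbol\rho|^2)$ at interior dates.

(C4) Use (b.2) at $\boldsymbol\rho=0$.

(C5) At $\boldsymbol\rho=0$, we have $x_1^*=-1/b_1^2$, and the determinant is $1-(b_2b_{j_H}/b_1^2)^2$. ∎

Assume (C1)–(C5) from now on.

### C.4. Extracting the Distinguished Exponential

Fix any point of $\mathcal I$, and let $\mathcal A$ be the field of algebraic germs there. A *module* is a finite-dimensional $\mathcal A$-space of germs that is closed under differentiation. The Jordan–Hölder theorem applies to modules and their quotients. Write $N(g)$ for the $\mathcal A$-span of $g$ and its derivatives.

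Let $N_S$ be the span of 1 and the functions $\psi_U$ attached to $S$. By triangularity, its composition factors are among the modules $\mathcal Ae^{u_U}$, $U\subset S$. A module of germs isomorphic to $\mathcal Ae^u$ contains a nonzero solution of $g'=u'g$, so it equals $\mathcal Ae^u$. By Lemma B.2(ii), for algebraic $u$ and $v$, the modules $\mathcal Ae^u$ and $\mathcal Ae^v$ are isomorphic only if $u\sim v$.

Write $u^*_{jk}$ for the exponent of the distinguished member of $\mathcal S_{jk}$.

**Lemma C.3.** *At every point of $\mathcal I$, $e^{u^*_{jk}}\in N(G_{jk})$.*

*Proof.* Drop the indices and write $R=R_{S^*}$. By (C2), $\nu^\top z\ne0$. Change the sign of $\nu$ if necessary so that $\nu^\top z>0$. Consider the orthant probability

$$g(x)=\Pr[\nu_t(Z_t-z_t)>0\text{ for all }t],\qquad Z\sim N(0,R(x)).$$

It is positive and analytic on the interval $|\varrho_{S^*}(x)|<1$, which contains $\mathcal I$ and has $x^*$ as an endpoint. For $v$ in the orthant, the Cauchy–Schwarz inequality gives, for some $c>0$,

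$$v^\top R^{-1}v\ge\frac{(\nu^\top v)^2}{\nu^\top R\nu}\ge\frac c{|x-x^*|}.$$

Also $v^\top R^{-1}v\ge|v|^2/H$. Differentiating the density in $x$ introduces only polynomial factors in $v$ and $|x-x^*|^{-1}$. Hence $g$ and all its derivatives tend to zero faster than any power of $|x-x^*|$.

By inclusion–exclusion, $g$ equals $\pm\Phi_{S^*}$ plus a combination of 1 and the $\Phi_U$, $U\subsetneq S^*$. A simple submodule of $N(g)$ is therefore $\mathcal Ae^{u_U}$ for some $U\subset S^*$, possibly empty. Thus

$$e^{u_U}=\sum_iq_i\,g^{(i)},\qquad q_i\in\mathcal A.$$

Continue this identity along the interval toward $x^*$, making small detours around the singularities of the $q_i$. Algebraic functions grow at most like a power, so $e^{u_U}\to0$. By (C3), every proper principal submatrix of $R(x^*)$ is nonsingular, so $u_U$ is finite at $x^*$ unless $U=S^*$. Therefore $e^{u^*}\in N(g)$.

Let $N$ be the sum of the $N_S$ over the family, and $N^-$ the sum over $S\ne S^*$. By (C2), $\mathcal Ae^{u^*}$ is a composition factor of neither $N^-$ nor $N/\mathcal Ae^{u^*}$. By (c.2), $N(g)\subset N(G)+N^-$, so it is a composition factor of $N(G)$. Hence $N(G)$ cannot embed in $N/\mathcal Ae^{u^*}$, and must contain $e^{u^*}$. ∎

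In particular, each $G_{jk}$ is nonconstant.

**Lemma C.4.** *The functions $G_{13}$ and $G_{23}$ are algebraically independent over $\mathbb C$.*

*Proof.* Otherwise, by Lemma C.3, $e^{u^*_{13}}$ would be algebraic over $\mathbb C(x,G_{23},G_{23}',\dots)$. By (C5), the linear system defining $G_{23}$ is regular at $x_1^*$. So $G_{23}$ continues holomorphically, along some complex path, to a neighbourhood of $x_1^*$. It would follow that $e^{u_{13}^*}$ grows at most like a power there. But $u_{13}^*$ has a pole at $x_1^*$, by (b.1) and (C2). ∎

### C.5. The Induction Step

Assume that $\mathcal E_{H-1}$ is null, and take $\theta^-$ outside it. Let $\tilde\theta$ give the same first $H$ matrices as $(\theta^-,x)$. Then $\tilde\alpha=\alpha$ and $\tilde M_h=M_h$ for $h\le H-2$. Since $M_1\ne0$, the vector $\tilde b$ is proportional to $b$. Thus $\tilde M_{H-1}=\tilde x\,bb^\top$ for some $\tilde x$.

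The matrices $R_S(\tilde x)$ are path correlation matrices under $\tilde\theta$, so $\tilde x\in\mathcal I$. Moreover, $G_{jk}(\tilde x)=G_{jk}(x)$ for the three pairs $(j,k)$.

By Lemma B.1 and Fubini's theorem, it remains to show that an analytic map $\tau$ from a subinterval of $\mathcal I$ into $\mathcal I$, with $G_{jk}\circ\tau=G_{jk}$ for the three pairs, is the identity. Such a map is nonconstant. By (C1) and Lemmas C.1 and C.4, it is algebraic.

Choose $x_0$ with $\tau'(x_0)\ne0$. For $k=3,4$, apply Lemma C.3 at $\tau(x_0)$ and compose with $\tau$. Algebraic coefficients remain algebraic, and

$$G_{1k}^{(i)}\circ\tau=\Big(\frac1{\tau'}\frac d{dx}\Big)^iG_{1k}.$$

Hence $\exp(u_{1k}^*\circ\tau)\in N(G_{1k})$. It spans a submodule, which must be one of the composition factors listed in Section C.4. Its exponent is nonconstant, so

$$u_{1k}^*\circ\tau\sim u_{S_k}\quad\text{for some }S_k\in\mathcal S_{1k},\qquad k=3,4.\tag{c.3}$$

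The two distinguished sets have the same correlation matrix, hence the same partial correlation $\varrho$. Put $w=(1+\varrho)/(1-\varrho)$. By (C4), (b.1) and (c.3), $w\circ\tau$ is a linear combination of $1,u_{S_3},u_{S_4}$. So $\tau$ is rational. The left side of (c.3) has degree $2\deg\tau$ and the right side has degree at most 2. Thus $\tau$ is a Möbius map.

The invariance of $\Delta$ and (C2) now force $S_k=S^*$ for both $k$. Lemma B.3 gives $\varrho\circ\tau=\varrho$, so $\tau$ is the identity. This completes the proof of Proposition 2. ∎

## Appendix D: Proofs of Propositions 3 and 4

### D.1. Proof of Proposition 3

A stationary AR($p$) factor is parametrized by $\boldsymbol\rho=(\rho_1,\dots,\rho_p)$ with $\Gamma_{p+1}$ positive definite. Part (i) and the first claim of (iii) therefore follow from Propositions 1 and 2, with the first inequality in (3.1) made strict.

Now take $H=p+2$. The Yule–Walker equations give

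$$\rho_{p+1}=g(\boldsymbol\rho)=\sum_{i=1}^p\rho_i\rho_{p+1-i}+O(|\boldsymbol\rho|^3),$$

with $g$ analytic. The autoregressive models form a hypersurface in $\Theta_H$, so we must check that almost all of them lie outside $\mathcal E_H$.

The map $(\alpha,b,\boldsymbol\rho,\lambda)\mapsto\theta^\lambda$ has Jacobian determinant equal to a nonvanishing factor times $g-\boldsymbol\rho\cdot\nabla g$. This function is not identically zero, since its quadratic part is $-\sum\rho_i\rho_{p+1-i}$. So the preimage of the null set $\mathcal E_H$ is null. If $\theta\in\mathcal E_H$, then $\theta^\lambda\in\mathcal E_H$ for all $\lambda$ near 1, because the two values share $\alpha$ and all $M_h$. By Fubini's theorem, almost every AR($p$) value lies outside $\mathcal E_H$.

Any competitor of such a value is some $\theta^\lambda$. If it is AR($p$), its Yule–Walker equations at lags $1,\dots,p+1$ make the matrix

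$$\big(\lambda^2\tilde\rho_{|h-i|}\big)_{1\le h\le p+1,\ 0\le i\le p}$$

singular. The entries of this matrix are $\lambda^2$ when $h=i$, and $\rho_{|h-i|}$ otherwise. Its determinant is a polynomial in $\lambda^2$ of degree $p$, with leading coefficient $\pm\rho_{p+1}$, which is nonzero almost everywhere. So at most $p$ values of $\lambda^2$ are possible. This proves (iii), and the case $p=1$ is (ii). ∎

### D.2. Proof of Proposition 4

The map $\theta\mapsto(P^{(1)},P^{(2)},P^{(3)})$ is analytic on a connected domain, so its Jacobian attains its maximal rank outside a closed null set. If that rank were deficient, the constant rank theorem would contradict Proposition 3(ii). All $p^{(h)}_{jk}$ with $j\le J$ are positive. Hence almost every $\theta_0$ is globally identified and has $\mathcal J$ positive definite.

Consider the sampling error

$$e_t=\hat p^{(h)}_{jk,t}-[P(f_{t+1})\cdots P(f_{t+h})]_{jk}.$$

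Given $\mathcal G_t$, it has mean zero and variance at most $1/(4n)$. It is $\mathcal G_{t+3}$-measurable, so errors three or more dates apart are uncorrelated. Therefore

$$\operatorname{Var}\Big(T^{-1/2}\sum_te_t\Big)\le\frac5{4n}\to0.\tag{d.1}$$

The log-probabilities are bounded on the compact parameter set. By (d.1) and ergodicity, $L_T$ converges uniformly in probability to

$$\sum_{h,j,k}\kappa_h\pi_j\,p^{(h)}_{jk}(\theta_0)\log p^{(h)}_{jk}(\theta).$$

By the Kullback–Leibler inequality and Proposition 3(ii), this limit has the unique maximizer $\theta_0$. Consistency follows.

By (d.1) again, $\sqrt T\,\partial L_T(\theta_0)/\partial\theta=T^{-1/2}\sum_tm_t+o_p(1)$. The sequence $(m_t)$ is stationary, bounded, centred and geometrically strongly mixing, so the central limit theorem applies. The Hessian of $L_T$ converges uniformly in probability to a continuous function equal to $-\mathcal J$ at $\theta_0$. Expanding the first-order condition gives the stated limit. ∎
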